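# Ranking from Independent Comparisons: Minimax Rates, Margins, and an Unavoidable Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data is often collected by drawing two items independently and asking which is better. How many such comparisons are needed to learn a ranking? Classical bounds use the VC dimension of the comparison relations, which is infinite even for single-peaked preferences. We determine the minimax rate in terms of the VC dimension $d$ of the level sets of the reward class. For $n\ge d\ge4$, the worst-case agnostic excess risk from $n$ comparisons is $\Theta(\sqrt{d/n}\,\log(en/d))$. Minimizing the number of violated comparisons attains this rate. No learner can remove the logarithm, even if it may output an intransitive predictor and the Bayes ranking belongs to the class. If every label is correct with probability at least $(1+b)/2$, the logarithm becomes $\log(e/\max\{b,\sqrt{d/n}\})$, and this is tight for every $b\in[0,1]$. The results extend, with optimal dependence on $\kappa$, to pair distributions bounded by $\kappa$ times a product distribution.

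## 1 Introduction

Learning an order from pairwise comparisons is a basic problem in ranking (Clémençon et al., 2008), revealed preference analysis (Chambers et al., 2021), and reward modeling. The two items in a comparison are commonly sampled independently, for example as two responses from one language model. Each item is typically seen only once, and the label may be noisy.

One can treat a pair as a single example and apply the theory of binary classification. That reduction ignores both the transitivity of the hypotheses and the independence of the items. Work on learning in product spaces shows that independence permits generalization well beyond finite VC dimension, but leaves large quantitative gaps (Holzman et al., 2026). To our knowledge, the optimal rate for ranking was unknown. We study two questions.

1. How many independently drawn comparisons are needed to compete with the best reward in a class?
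2. How does the answer change as the labels become more reliable?

We answer both up to absolute constants, in the worst case over classes of level-set dimension at most $d$, for every $d\ge4$.

**Contributions.**

1. *Upper bounds:* A class of level-set dimension $d$ realizes only $\exp(O(\sqrt{dn}))$ comparison patterns on $n$ independent pairs, with high probability. This yields risk bounds for empirical risk minimization at every noise level.
2. *Lower bounds:* We prove matching bounds for arbitrary learners. The main construction is a family of orders whose level sets have VC dimension at most three, yet which hides information at logarithmically many scales at once.
3. *Minimax rates:* Excess risk $\varepsilon$ requires $\Theta\big(d\varepsilon^{-2}\log^2(e/\max\{b,\varepsilon\})\big)$ comparisons at label margin $b$. The agnostic sample complexity is $\Theta(d\varepsilon^{-2}\log^2(1/\varepsilon))$.

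## 2 Related work

**Generalization for Ranking.** Agarwal and Roth (2005) introduced the rank dimension, a close relative of the level-set dimension, and showed that it must be finite for bipartite ranking to be learnable. Clémençon et al. (2008) analyze empirical minimization when all pairs of sampled items are labeled. Closest to our sampling model, Chambers et al. (2021) study the estimator that minimizes violated comparisons on independent pairs. Their rates require the comparison relations to have finite VC dimension. A pairwise dimension also governs the alignment problem of Hanneke et al. (2026). We do not assume that any pairwise dimension is finite.

**Learning in Product Spaces.** Livni and Mansour (2019) and Coregliano and Malliaris (2024) identify the VC dimension of one-coordinate slices as the relevant parameter under product distributions. For orders, it is at most $d$. The resulting $O(d/\varepsilon^2)$ estimation bound evaluates every pair of sampled items, whereas we see labels only on the pairs that were drawn. Holzman et al. (2026) extend uniform estimation to weakly dependent coordinates and ask for tight rates. With two coordinates and a linear modulus of dependence, their bounds are $\Omega(d/\varepsilon^2)$ and $\widetilde O(d^2/\varepsilon^4)$. We settle the corresponding learning question for orders.

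**Margins and Critical Entropy.** For a class of VC dimension $V$, margin $b$ gives the rate $\min\{\sqrt{V/n},V/(nb)\}$ up to a logarithm (Massart and Nédélec, 2006). Our classes instead have entropy of order $1/\delta$ at disagreement radius $\delta$. This is the boundary case of Mammen and Tsybakov (1999), where chaining produces a logarithm that need not be sharp. For example, interleavings of two chains correspond to lower layers of the unit square, whose uniform deviation is of order $n^{-1/2}(\log n)^{3/4}$ (Shor, 1986; Leighton and Shor, 1989). We show that other classes of orders force the full logarithm on every learner.

## 3 Problem Setup

Let $\mathcal Y$ be a set of items and $\mathcal H$ a class of rewards $r:\mathcal Y\to\mathbb R$. We make the usual measurability assumptions. Write
$$s_r(y,y')=\operatorname{sign}(r(y)-r(y'))\in\{-1,0,1\}.$$
The learner receives $n$ independent triplets $(y,y',z)$ from an unknown distribution, with $z\in\{-1,0,1\}$. It may output any predictor $\hat s:\mathcal Y^2\to\{-1,0,1\}$. Its risk and excess risk are
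$$\mathcal L(\hat s)=\tfrac12\mathbb E|z-\hat s(y,y')|,\qquad \mathcal E(\hat s)=\mathcal L(\hat s)-\inf_{r\in\mathcal H}\mathcal L(s_r).$$
Without ties, $\mathcal L$ is the probability of predicting the wrong comparison.

**Definition 3.1 (Level-set dimension).** The level-set dimension of $\mathcal H$ is the VC dimension of the sets $\{y:r(y)>t\}$, over $r\in\mathcal H$ and $t\in\mathbb R$.

Replacing $>$ by $\ge$, $<$ or $\le$ gives the same dimension. Single-peaked rewards on the line have level-set dimension two. Their pairwise VC dimension is infinite, since the pairs $(-i,i)$ can be ordered independently.

**Definition 3.2 (Dominated pairs).** For $\kappa\ge1$, the data is $\kappa$-dominated if the law of $(y,y')$ is at most $\kappa(P\times Q)$ for some probability distributions $P,Q$.

Independent items have $\kappa=1$, and a mixture of $\kappa$ product distributions is $\kappa$-dominated. Best-of-$N$ selection is also covered. Consider the score quantiles $a>a'$ of two items selected from $N\ge2$ independent candidates. The best and a random other candidate have density $Na^{N-2}$, the continuous form of a formula of Pukdee et al. (2026). The best and the worst have density $N(N-1)(a-a')^{N-2}$, and $a-a'\le a(1-a')$. Both schemes therefore have $\kappa\le N/(N-1)\le2$.

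**Definition 3.3 (Margin).** The labels have margin $b\in[0,1]$ if some $r^*\in\mathcal H$ satisfies $\Pr(z=s_{r^*}(y,y')\mid y,y')\ge(1+b)/2$ almost surely.

Throughout, $\mathcal H$ has level-set dimension at most $d$, where $d\ge1$, and the data is $\kappa$-dominated. We write
$$\varepsilon_n=\sqrt{\kappa d/n}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Upper Bounds

### 4.1 Counting Comparison Patterns

The comparison pattern of $r$ on a sample is the vector $(s_r(y_i,y_i'))_{i\le n}$. There can be $2^n$ patterns on worst-case pairs, but there are far fewer on random pairs.

**Lemma 4.1 (Pattern count).** For every $n\ge1$ and $u\ge\sqrt{\kappa dn}$, with probability at least $1-e^{-u}$ the class realizes at most $e^{Cu}$ comparison patterns on $n$ sampled pairs.

We describe a pattern by repeatedly bisecting the quantiles of its reward. After $l$ bisections, only about a $\kappa2^{-l}$ fraction of the pairs remains undecided, and only those pairs need further description. The proof shows that this holds for all rewards simultaneously.

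Let $\operatorname{dist}_n(r,r')$ be the fraction of sampled pairs on which $s_r\ne s_{r'}$. Let $\mathcal N_n(\delta)$ be the largest number of rewards at pairwise distance greater than $\delta$.

**Lemma 4.2 (Empirical entropy).** For $0<\delta\le1$, we have $\mathbb E\log\mathcal N_n(\delta)\le C\kappa d/\delta$.

A population version can also be derived from Rudelson and Vershynin (2006) and the inequality of Diaconis and Graham (1977). Empirical minimization requires control on the sampled pairs themselves.

### 4.2 Risk Bound

**Theorem 4.3 (Empirical risk minimization).** Let $n\ge\kappa d$, and let $\hat r$ minimize the empirical risk over $\mathcal H$. For arbitrary labels,
$$\mathbb E\,\mathcal E(s_{\hat r})\le C\varepsilon_n\log(e/\varepsilon_n).$$
If the labels have margin $b$, then
$$\mathbb E\,\mathcal E(s_{\hat r})\le C\varepsilon_n\log\frac{e}{\max\{b,\varepsilon_n\}}.$$

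The estimator does not need to know $\kappa$ or $b$. Each dyadic scale of disagreement contributes order $\varepsilon_n$, and the margin limits the number of relevant scales. The proofs are in Appendix A.

## 5 Lower Bounds

### 5.1 Every Scale Contributes

**Theorem 5.1 (Lower bound for all learners).** Let $d\ge4$, $\kappa\ge1$, $n\ge\kappa d$ and $b\in[0,1]$. There are a finite class of level-set dimension at most $d$ and a $\kappa$-dominated pair distribution with the following property. For every possibly randomized learner, some label distribution with margin $b$ satisfies
$$\mathbb E\,\mathcal E(\hat s)\ge c\,\varepsilon_n\log\frac{e}{\max\{b,\varepsilon_n\}}.$$

The hard orders are built by recursively dividing cells into strips. The tilt of the strips is a hidden bit, which weakly biases some comparisons within the cell. Two obstacles must be overcome.

**Keeping the dimension bounded.** Independent swaps at $L$ nested scales would create level-set dimension of order $L$. We instead use perturbed parabolas over a Cantor set. Any two level-set boundaries cross at most twice, regardless of the depth.

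**Keeping the bits hidden.** The biased regions at fine scales depend on the coarse bits. There are so many of them that their locations could reveal those bits. We give each cell many more possible subdivisions than it has effective children. Two random orders then share little of their recursion trees, and the parts they do not share are nearly orthogonal.

The proof in Appendix B combines the method of Assouad (1983) with a second-moment bound for mixtures (Ingster and Suslina, 2003). The branching condition is analogous to weak disorder for polymers on hierarchical lattices (Derrida and Griffiths, 1989).

**Remark:** For $\kappa=1$ and $b=0$, the theorem also holds with identically distributed items. The construction uses $P\times Q$ with disjoint supports. Draw both items from $(P+Q)/2$ instead, and label same-side pairs by fair coins. This data can be simulated from the original data, and half of the pair mass remains informative.

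### 5.2 The Minimax Rate

Let $\mathcal R_b(n,d,\kappa)$ be the minimax expected excess risk under margin $b$, maximized over classes of level-set dimension at most $d$. Define $\mathcal R_{\rm ag}$ in the same way with no assumption on the labels.

**Theorem 5.2 (Minimax rates).** For $d\ge4$, $\kappa\ge1$, $n\ge\kappa d$ and $b\in[0,1]$,
$$\mathcal R_b\asymp\sqrt{\frac{\kappa d}{n}}\,\log\frac{e}{\max\{b,\sqrt{\kappa d/n}\}},\qquad \mathcal R_{\rm ag}\asymp\sqrt{\frac{\kappa d}{n}}\,\log\frac{en}{\kappa d}.$$

This follows directly from Theorems 4.3 and 5.1.

> **Worst-case sample complexity for small excess risk $\varepsilon$.**
> 1. Arbitrary labels require $\Theta(\kappa d\,\varepsilon^{-2}\log^2(1/\varepsilon))$ comparisons.
> 2. Margin $b\ge\varepsilon$ reduces this to $\Theta(\kappa d\,\varepsilon^{-2}\log^2(e/b))$.
> 3. Knowing the pair distribution, or predicting outside the class, saves at most a constant factor.

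## 6 Conclusion and Future Work

We determined the worst-case minimax rate for ranking from independent comparisons, jointly in the dimension, the dependence between items, and the label margin. Empirical risk minimization is optimal throughout. Our lower bound does not cover $d\le3$, and particular classes can have faster rates. Characterizing the rate of each class and finding efficient algorithms for specific classes remain open.

## Appendix A. Proofs for the Upper Bounds

### A.1 Proof of Lemma 4.1

If $u\ge n$, the bound $3^n$ suffices. Otherwise, set $L=\lfloor\log_2(\kappa n/u)\rfloor$ and $w=\kappa n2^{-L}$. Then $1\le u\le w<2u$ and $d2^L\le w$. Write $w_l=w2^{L-l}$ and $K=1000$.

**Part 1: Describe patterns by bisection.** For a reward $r$ and $q\in(0,1)$, let $t_q$ be the smallest $t$ with $Q(r\le t)\ge q$. Set $t_0=-\infty$ and $t_1=\infty$. The level-$l$ intervals are the open intervals $(t_{j2^{-l}},t_{(j+1)2^{-l}})$. Under $Q$, the reward falls in each with probability at most $2^{-l}$.

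Let $U_l(r)$ consist of the pairs whose rewards lie in a common level-$l$ interval. By domination,
$$\Pr(U_l(r))\le\kappa2^{-l}=w_l/n.$$

On a fixed list of pairs, the *level-$l$ record* of $r$ gives the interval index for each pair in $U_l(r)$, and the value of $s_r$ for every other pair. There is one level-zero record. To obtain the next record, take each interval and its middle quantile $t$, and specify the traces of $\{r>t\}$ and $\{r\ge t\}$ on the endpoints of its pairs. Either both endpoints are strictly on the same side of $t$, or their comparison is determined.

By Sauer's lemma, the number of traces on $m$ points is at most $\sum_{i\le d}\binom mi\le\lambda^{-d}e^{\lambda m}$ for every $\lambda\in(0,1]$. A level-$l$ record with at most $Kw_l$ undecided pairs therefore has at most
$$\exp\big(2d2^l\log(1/\lambda)+4\lambda Kw_l\big)$$
extensions. With $\lambda=4^{l-L}/K$, the exponent is at most $w2^{l-L}(2\log K+2(L-l)\log4+4)$. These exponents sum to at most $24w$ over $l<L$. We obtain the following statement for every fixed list and every $l\le L$:

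$(*)$ The rewards having at most $Kw_j$ listed pairs in $U_j(r)$ for all $j<l$ produce at most $e^{24w}$ level-$l$ records.

**Part 2: Bound the undecided pairs uniformly.** Call $r$ *$l$-crowded* if more than $Kw_l/2$ sampled pairs lie in $U_l(r)$. Let $B_l$ be the event that some reward is $l$-crowded but not $j$-crowded for any $j<l$.

We use the double-sample argument of Vapnik and Chervonenkis (1971). Draw $n$ further pairs. For fixed $r$, Chernoff's bound shows that more than $Kw_j/8$ of them lie in $U_j(r)$ with probability at most $2^{-Kw_j/8}$. These probabilities sum to less than $1/2$ over $j\le L$.

Thus, with probability at least $\Pr(B_l)/2$, some reward satisfies the condition of $(*)$ on the double sample and has more than $Kw_l/2$ original pairs, but at most $Kw_l/8$ new pairs, in $U_l(r)$.

Now swap corresponding original and new pairs independently at random. The condition of $(*)$ is invariant under swaps. For a fixed record with $T$ undecided pairs, the last event requires $T\ge Kw_l/2$ and an imbalance of at least $3T/5$. Hoeffding's inequality bounds its probability by $e^{-9T/50}\le e^{-90w_l}$. Hence
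$$\sum_{l\le L}\Pr(B_l)\le2\sum_{l\le L}e^{24w-90w_l}\le e^{-u}.$$
Outside these events, no reward is crowded at any level. There are then at most $e^{24w}$ level-$L$ records, each compatible with at most $3^{Kw/2}$ patterns. ∎

### A.2 Proof of Lemma 4.2

Let $C_0$ be the constant of Lemma 4.1. Take $u\ge(2C_0+4)\kappa d/\delta$ and $m=\lceil(2C_0+3)u/\delta\rceil$, so that $u\ge\sqrt{\kappa dm}$. We claim that
$$\Pr(\mathcal N_n(\delta)>e^{C_0u})\le2e^{-u}.$$
If $m\ge n$, this follows directly from Lemma 4.1. Otherwise, on the displayed event choose $\lfloor e^{C_0u}\rfloor+1$ separated rewards. A uniformly random subset of $m$ sample indices distinguishes all of them with probability at least $1-2e^{2C_0u-\delta m}\ge1/2$. Unconditionally, this subset is an independent sample of size $m$, so Lemma 4.1 proves the claim. Integrating the tail proves the lemma. ∎

### A.3 Proof of Theorem 4.3

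Write $W_i$ for the sampled triplets, and $\mathbb P,\mathbb P_n$ for population and empirical averages.

**Part 1: Chaining.** Fix $r_0\in\mathcal H$. Suppose the functions $G_r$ satisfy $G_{r_0}=0$ and $|G_r-G_{r'}|\le3\cdot\mathbf 1\{s_r\ne s_{r'}\}$. For independent uniform signs $\xi_i$, define
$$Z(\delta)=\sup_{\operatorname{dist}_n(r,r_0)\le\delta}\frac1n\sum_i\xi_iG_r(W_i).$$
We show that
$$\|Z(\delta)\|_{L^2}\le C\varepsilon_n\log(e\delta/\varepsilon_n)\qquad\text{for }\delta\ge\varepsilon_n.\tag{1}$$
It suffices to consider $\delta\le1$. Starting from $\{r_0\}$, take maximal separated subsets of the ball at radii $\delta_j=2^{-j}\delta$, ending at a radius in $[\varepsilon_n,2\varepsilon_n)$. Link each point to a nearest point of the preceding net. A link has at most $2n\delta_j$ nonzero coordinates, each bounded by three. The sub-Gaussian maximal inequality and Lemma 4.2 bound the $L^2$ norm of the largest level-$j$ increment by
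$$C\sqrt{(\delta_j/n)\,\mathbb E\log(2\mathcal N_n(\delta_j))}\le C\varepsilon_n.$$
The remainder after the last net is at most $6\varepsilon_n$. Summing gives (1).

**Part 2: Arbitrary labels.** Put $f_r=(|z-s_r|-|z-s_{r_0}|)/2$. Since $\mathbb P_nf_{\hat r}\le0$, symmetrization gives $\mathbb E\,\mathbb Pf_{\hat r}\le2\mathbb EZ(1)$ with $G_r=f_r$. Apply (1) and take the supremum over $r_0$. This also proves the margin bound when $b\le\varepsilon_n$.

**Part 3: Positive margin.** Take $r_0=r^*$ and $e_r=|s_r-s_{r^*}|/2$. We have $f_r=e_r$ when $z=s_{r^*}$, and $f_r\ge-e_r$ always. Thus $\mathbb Pf_r\ge b\,\mathbb Pe_r$. With $G_r=2f_r-be_r/2$,
$$\mathbb Pf_{\hat r}\le2(\mathbb P-\mathbb P_n)f_{\hat r}-b\,\mathbb Pe_{\hat r}=(\mathbb P-\mathbb P_n)G_{\hat r}-\tfrac b2(\mathbb P+\mathbb P_n)e_{\hat r}.$$
We use offset symmetrization (Liang et al., 2015). Take the supremum over $r$, replace $\mathbb P$ by a second sample using Jensen's inequality, and swap the samples at random. The last term is invariant under swaps. Since $\mathbb P_ne_r\ge\operatorname{dist}_n(r,r^*)/2$, we obtain
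$$\mathbb E\,\mathbb Pf_{\hat r}\le2\,\mathbb E\sup_r\Big[\frac1n\sum_i\xi_iG_r(W_i)-\frac b4\operatorname{dist}_n(r,r^*)\Big].$$
Set $\delta=\varepsilon_n/b^2$ and divide the larger distances into dyadic shells. Using $Z-a\le Z^2/(4a)$ and (1), the expected supremum is at most
$$\mathbb EZ(\delta)+\sum_{j\ge1}\frac{\mathbb EZ(2^j\delta)^2}{b2^{j-1}\delta}\le C\varepsilon_n\log(e/b)+C\varepsilon_nb\log^2(e/b).$$
Finally, $b\log^2(e/b)$ is bounded on $(0,1]$. ∎

## Appendix B. Proofs for the Lower Bound

### B.1 The family of orders

Let $X\subset[0,1]$ be the middle-thirds Cantor set, with its natural probability measure $\nu$. Its two halves are the images of $\iota_j(x)=(x+2j)/3$ for $j\in\{0,1\}$. Every interval $I$ satisfies $\nu(I)\le C|I|^\alpha$, where $\alpha=\log2/\log3>0.63$.

Let $\Omega=X\times(0,1)$ and $\mu=\nu\times\mathrm{Leb}$. Write $\sigma(\zeta)=1/(1+e^{-\zeta})$. We describe a point of $\Omega$ either by $(x,u)$ or by $(x,\zeta)$, where $u=\sigma(\zeta)$.

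Fix a sufficiently large absolute integer $M$ and put $\rho=M^{-8}$. In B.1–B.3, constants that depend on $M$ are written $C_M$. All other constants there are independent of $M$, except $\lambda$ and $\beta$ in Lemma B.7.

An *option* is a polynomial
$$\phi(x)=-\xi x+M^{-6}(i_1x+i_2x^2),\qquad \xi\in\{\pm1\},\quad i_1,i_2\in\{0,\dots,M^5-1\}.$$
We call $\xi$ its sign. There are $M^{10}$ options of each sign. For $k\in\mathbb Z$ and $j\in\{0,1\}$, define
$$T_{\phi,k,j}(x,u)=\big(\iota_j(x),\ \sigma(\phi(\iota_j(x))+\rho(k+u))\big).$$
For fixed $\phi$, the images of these maps partition $\Omega$ up to a null set. The index $k$ selects a strip and $j$ selects one of its halves.

A *node* $v$ is a finite sequence of triples $(\phi,k,j)$. The root has the identity map, and the child $v'=(v,(\phi,k,j))$ has $T_{v'}=T_v\circ T_{\phi,k,j}$. The *cell* of $v$ is $\Omega_v=T_v(\Omega)$, with mass $m_v=\mu(\Omega_v)$. Let $\mu_v$ be the pullback of $\mu(\cdot\mid\Omega_v)$ under $T_v$.

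Each node also has an open interval $J_v$ of length $m_v$, called its *window*. The root has window $(0,1)$. For each fixed option, the children's windows tile $J_v$ in lexicographic order of $(k,j)$.

**Lemma B.1 (Bounded distortion).** Let $U_v$ be the second coordinate of $T_v$. Then $\partial_uU_v$ varies by a factor of at most $e^2$ over $\Omega$, and $e^{-2}\le d\mu_v/d\mu\le e^2$. A child $v'$ with strip index $k$ satisfies
$$c\rho e^{-\rho|k|}\le m_{v'}/m_v\le C\rho e^{-\rho|k|}.\tag{2}$$

*Proof.* Extend the maps to $x\in[0,1]$ by the same formulas, and let $\Lambda_v=\log\partial_uU_v$. We show by induction that both partial derivatives of $\Lambda_v$ have absolute value at most one. With $\zeta=\phi(\iota_jx)+\rho(k+u)$,
$$\Lambda_{v'}(x,u)=\Lambda_v(\iota_jx,\sigma(\zeta))+\log\sigma'(\zeta)+\log\rho.$$
We have $|\phi'|\le3/2$, $\sigma'\le1/4$ and $|(\log\sigma')'|\le1$. The two partial derivatives are therefore bounded by $1/3+5/8<1$ and $5\rho/4<1$. This proves the first claim. The second follows because $d\mu_v/d\mu$ is proportional to $\partial_uU_v$. For (2), use $\sigma'(\zeta)\asymp e^{-|\zeta|}$ and $|\zeta-\rho k|\le2$. ∎

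Fix $\tau\in(0,1]$, and call a node *active* if $m_v\ge\tau$. For large $M$, masses at least halve at each step, so there are finitely many active nodes.

A *history* $\omega$ assigns an option to every active node. It *reaches* the root and, recursively, the children of each reached active node under the assigned option. The reached inactive nodes are its *leaves*. Their cells partition $\Omega$ up to a null set. We remove these null sets, for all of the finitely many histories, from the item space.

On a leaf $v$, define
$$g_\omega(T_v(x,u))=\inf J_v+\mu\big(T_v(X\times(0,u))\big).$$
For every reached node $v$, the function $g_\omega$ maps $\mu|_{\Omega_v}$ to Lebesgue measure on $J_v$.

In the coordinates of $v$, the set $\{g_\omega<t\}$ has the form $\{u<\Gamma_{v,t}(x)\}$. The curve $\Gamma_{v,t}$ is constant at a leaf, and identically zero or one if $t\notin J_v$. Otherwise, $t$ lies in the closed window of a child $v'=(v,(\phi,k,j))$, and
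$$\Gamma_{v,t}=\sigma\circ\psi,\qquad\psi=\phi+\rho(k+G).\tag{3}$$
Here $G\circ\iota_j=\Gamma_{v',t}$, and $G$ equals the constant $j$ on the other half of $X$.

**Lemma B.2 (Two crossings).** Every $\psi$ in (3) is $2$-Lipschitz. If $\psi,\psi'$ arise from different options, then either all first or all second divided differences of $\psi-\psi'$ have one sign and absolute value at least $M^{-6}/2$. The class $\{g_\omega\}$ has level-set dimension at most three.

*Proof.* Write $[f]_i$ for the supremum of the absolute $i$-th divided differences of $f$ on $X$. We show by induction from the leaves that $[\Gamma]_1,[\Gamma]_2\le1$.

The halves of $X$ are at distance $1/3$, and $0\le G\le1$. The induction hypothesis thus gives $[G]_1\le3$ and $[G]_2\le18$. Hence $[\psi]_1\le2$ and $[\psi]_2\le1$. Writing $\psi_i=\psi(x_i)$, the chain rule for divided differences is
$$(\sigma\circ\psi)[x_0,x_1,x_2]=\sigma[\psi_0,\psi_2]\,\psi[x_0,x_1,x_2]+\sigma[\psi_0,\psi_1,\psi_2]\,\psi[x_0,x_1]\,\psi[x_1,x_2].$$
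Since $|\sigma'|,|\sigma''|\le1/4$, we get $[\Gamma]_1\le1/2$ and $[\Gamma]_2\le3/4$. This closes the induction.

If two options have different quadratic coefficients, these differ by at least $M^{-6}$, while the terms involving $G$ change second divided differences by at most $36\rho$. Otherwise their linear coefficients differ by at least $M^{-6}$, and first divided differences change by at most $6\rho$. This proves the second claim.

Next, two curves at a common node cannot have a difference that strictly alternates in sign on four points. We again argue by induction. The assertion is immediate at a leaf, or if either curve is identically zero or one. There are three remaining cases:

- If the options differ, then $\psi-\psi'$ is monotone, convex or concave on $X$.
- If the options agree but the children differ, one curve lies below the other.
- If both agree, the difference vanishes on one half of $X$ and has the sign of the children's difference on the other.

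Four shattered points would have distinct $x$-coordinates, and their two alternating subsets would contradict this assertion at the root. ∎

### B.2 Planting a signal at every scale

We equip $\Omega\times(0,1)$ with $\mu\times\mathrm{Leb}$ and its $L^2$ inner product.

**Lemma B.3 (Comparisons determined by a sign).** Every active node $v$ has a region $R_v\subset\Omega_v\times J_v$, depending only on $v$, with measure at least $c_0m_v^2$. If $\omega$ reaches $v$ and assigns it an option of sign $\xi_v$, then
$$\operatorname{sign}(g_\omega(y)-t)=\xi_v\qquad\text{for }(y,t)\in R_v.$$
Moreover, $R_v$ is disjoint from $\Omega_{v'}\times J_{v'}$ for every child $v'$ under every option.

*Proof.* Work in the coordinates of $v$, and rescale $J_v$ to $(0,1)$. For a small absolute constant $\eta>0$, set
$$E=\{x\ge1-\eta,\ |\zeta|\le\eta\},\qquad t^-=\mu_v(\zeta<x-1+3\eta),\qquad t^+=\mu_v(\zeta<1-x-3\eta).$$
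Lemma B.1 gives $\mu_v(E)\ge c$ and
$$t^+-t^-\ge e^{-2}\mu(|\zeta|<1-x)-2e^2\eta\ge c.$$
Take $M$ large enough that $2/M+\rho\le\eta$. The strip index of a point is $\lfloor(\zeta-\phi(x))/\rho\rfloor$.

If $\xi_v=1$, a point $y\in E$ has $\zeta-\phi(x)\ge1-2\eta-2/M$. All points in the set defining $t^+$ lie in earlier strips. The window of the child containing $y$ therefore starts at or after $t^+$.

If $\xi_v=-1$, then $y$ has $\zeta-\phi(x)\le-1+2\eta$. Its strip and all earlier strips lie in the set defining $t^-$. Its child's window therefore ends at or before $t^-$.

Take $R_v$ to be $E\times(t^-,t^+)$ in the original coordinates. ∎

A node has infinitely many children, so we damp the signal in distant strips. By (2), under any option, the strip index of a random point of any cell satisfies $\mathbb E\,\rho|k|\le C_1$. Put $A=e^{4C_1}$ and define
$$a_{\rm root}=1,\qquad a_{v'}=\min\{1,\ Aa_ve^{-\rho|k|}\}$$
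for a child $v'$ with strip index $k$. For each fixed option,
$$\sum_{v'\text{ child of }v}a_{v'}\le Wa_v,\qquad W=6AM^8.\tag{4}$$

**Lemma B.4 (Total weight).** For every history, $\sum_va_vm_v\ge\log(e/\tau)/C_M$, where the sum is over reached active nodes.

*Proof.* Follow a $\mu$-random point for $L$ steps, using arbitrary options below the leaves. With probability at least $1/2$, its strip indices satisfy $\sum_{l\le L}\rho|k_l|\le2C_1L$. On this event, (2) shows that its last cell has mass at least $(c\rho e^{-2C_1})^L$. All $L+1$ nodes on the path are then active if $L=\lfloor\log(1/\tau)/C_M\rfloor$ for a suitable $C_M$.

Along the path, $q_l=-\log a_{v_l}$ satisfies
$$q_l-q_{l-1}\le\rho|k_l|-(\log A)\mathbf 1\{q_l>0\}.$$
Since $q_0=0\le q_L$, at most $2C_1L/\log A=L/2$ nodes have weight below one. The sum in the lemma is the expected total weight of the active nodes on the path, so it is at least $(1+L/2)/2$. ∎

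Let $f_v=\mathbf 1_{R_v}/m_v$, so that $\|f_v\|_2\le1$. For a node $w$, define the subtree signal
$$\Theta_w=\sum_va_v\xi_vf_v,$$
summed over the active nodes reached from $w$, including $w$. It is zero if $w$ is inactive. By Lemma B.3, the terms for a single history have disjoint supports inside $\Omega_w\times J_w$.

### B.3 The signal is hard to detect

Consider two histories that reach an active node $w$ and assign it different options. In the $(x,\zeta)$ coordinates of $w$, a descendant $v$ at depth $s\ge1$ below $w$ is a union of vertical intervals over a set of $\nu$-measure $2^{-s}$. Let $h_v$ be the supremum of their lengths.

Each child map contracts vertically by at least a factor $\rho$, so $h_v\le\rho^s$. Lemma B.1, applied to $T_v$ and to the composition of its last $s-1$ maps, gives
$$(\nu\times d\zeta)(\Omega_v)\ge e^{-2}2^{-s}h_v,\qquad\frac{d\mu(\cdot\mid\Omega_v)}{d(\nu\times d\zeta)}\le\frac{e^42^s}{h_v}.\tag{5}$$

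**Lemma B.5 (Small overlaps).** Let $v$ be an active strict descendant of $w$ reached by one history. Summing over the active strict descendants $v'$ reached by the other history with $h_{v'}\ge h_v$,
$$\sum_{v'}\langle f_v,f_{v'}\rangle\le C_Mh_v^{3/5}.$$

*Proof.* **Part 1: Curves at a common threshold cross transversally.** Fix $t\in J_w$. Let $\psi,\psi'$ be the two curves in (3) at $w$, and put $\Psi=\psi-\psi'$. We claim that
$$\nu(|\Psi|\le h)\le C_Mh^\alpha\qquad\text{for all }h>0.\tag{6}$$
In the first-difference case of Lemma B.2, this set has diameter at most $4M^6h$, which proves (6). Otherwise, after exchanging the curves if necessary, all second divided differences of $\Psi$ are at least $M^{-6}/2$.

Draw $x_0,x_1,x_2$ from $\nu$ conditioned on $[0,1/9]$, $[2/9,1/3]$ and $[2/3,7/9]$, respectively. Their mutual distances are at least $1/9$, so $M^{-6}/2\le81\sum_i|\Psi(x_i)|$. Taking expectations gives $\int|\Psi|\,d\nu\ge cM^{-6}$.

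Both curves have mass $t-\inf J_w$ below them within $\Omega_w$. Thus $\Psi$ cannot have one strict sign throughout $X$. Since both curves are $2$-Lipschitz, their values lie in a common interval of length four. Over this interval, the density of $\mu_w$ with respect to $\nu\times d\zeta$ varies by at most an absolute factor. Equality of the masses now gives $\int\Psi_+\,d\nu\le C\int\Psi_-\,d\nu$.

Consequently, some $x_*$ satisfies $\Psi(x_*)\le-\delta$, where $\delta=cM^{-6}$. Suppose $h\le\delta/2$, and let $x_*<x<x'$ with $|\Psi(x)|,|\Psi(x')|\le h$. Convexity gives $\Psi[x,x']\ge\Psi[x_*,x]\ge\delta/2$, so $x'-x\le4h/\delta$. The same argument applies to the left of $x_*$. Two intervals of length $4h/\delta$ therefore cover the set in (6). For $h>\delta/2$, the bound is trivial.

**Part 2: Bound intersections of cells.** Suppose $J_v\cap J_{v'}$ contains a point $t$, and let $v'$ have depth $s'$ below $w$. By (3), the two curves at threshold $t$ pass through the closed vertical intervals of $\Omega_v$ and $\Omega_{v'}$, respectively. Wherever the cells meet, we therefore have $|\Psi(x)|\le2h_{v'}$, and the intersection has vertical length at most $h_v$. By (5) and (6),
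$$\frac{\mu(\Omega_v\cap\Omega_{v'})}{m_{v'}}\le C_M2^{s'}h_vh_{v'}^{\alpha-1}\le C_M2^{s'}h_v^\alpha.$$
Also,
$$\langle f_v,f_{v'}\rangle\le\frac{\mu(\Omega_v\cap\Omega_{v'})}{m_{v'}}\cdot\frac{|J_v\cap J_{v'}|}{m_v}.$$
At each depth $s'$, the last factors sum to at most one. Only depths with $\rho^{s'}\ge h_v$ occur. For $\rho\le2^{-40}$, the sum of $2^{s'}$ over these depths is at most $2h_v^{-1/40}$. Since $\alpha-1/40>3/5$, the lemma follows. ∎

From now on, all options are independent and uniform. Let $\Theta_w'$ be an independent copy of $\Theta_w$.

**Lemma B.6 (Different options).** Conditional on any two different options at an active node $w$, for $0<\beta\le1$,
$$\mathbb E\exp(\beta\langle\Theta_w,\Theta_w'\rangle)\le\exp(C_M\beta a_w).$$

*Proof.* By Lemma B.3, $f_w$ is orthogonal to all descendant terms in both histories. Hence $\langle\Theta_w,\Theta_w'\rangle\le a_w+Y$, where $Y$ is the inner product of the two sums over strict descendants.

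Reveal the remaining options one at a time. At each step, choose a node of largest $h_v$ among the unrevealed active nodes already known to be reached in either history. The heights are nonincreasing. Before the option of $v$ is revealed, both $a_v$ and $f_v$ are known, and $\xi_v$ is uniform.

Charging each term of $Y$ to its later node writes $Y=\sum_v\xi_vB_v$ with predictable coefficients. Lemma B.5 gives $|B_v|\le C_Ma_vh_v^{3/5}$.

Fix a child $w'$ of $w$ in either history, and consider its reached descendants at depth $s$ below $w$. They satisfy $a_v\le A^{s-1}a_{w'}$ and $h_v\le\rho^s$. Their cells are disjoint, and $\Omega_{w'}$ has $(\nu\times d\zeta)$-measure $\rho/2$, so (5) gives $\sum_vh_v\le e^22^s$. Using $a_v^2\le a_v$ and (4),
$$\sum_vB_v^2\le C_M\sum_{w'}a_{w'}\sum_{s\ge1}(2A\rho^{1/5})^s\le C_Ma_w,$$
provided $M$ is large enough that $2A\rho^{1/5}\le1/2$. This bound holds for every pair of histories. The exponential supermartingale inequality $\mathbb E\exp(\beta Y-\beta^2\sum_vB_v^2/2)\le1$ completes the proof. ∎

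**Lemma B.7 (Second moment).** There are constants $0<\lambda\le1/10$ and $0<\beta\le1/4$, depending only on $M$, such that for every active node $w$ and either choice of each sign,
$$\mathbb E\big[\exp(\beta\langle\Theta_w,\Theta_w'\rangle)\mid\xi_w,\xi_w'\big]\le1+\lambda a_w.$$

*Proof.* Since $A$ is independent of $M$, we may assume $WM^{-10}\le1/4$. With $C_M$ from Lemma B.6, set $\lambda=1/(2W)$ and $\beta=\lambda/(4+4C_M)$.

We use induction from the leaves. Given their signs, the two options at $w$ agree with probability at most $M^{-10}$. If they agree, the child signals have disjoint supports and are independent across children. By (4) and the induction hypothesis, the conditional expectation is at most $\exp((\beta+\lambda W)a_w)$. If they differ, we apply Lemma B.6.

Both exponents lie in $[0,1]$, where $e^x\le1+2x$. The expectation is therefore at most
$$1+2M^{-10}(\beta+\lambda W)a_w+2C_M\beta a_w\le1+\lambda a_w.\qquad∎$$

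### B.4 Proof of Theorem 5.1

The integer $M$ is now fixed, so all preceding constants are absolute.

**Part 1: Assemble independent copies.** Put $\kappa'=\lfloor\kappa\rfloor$, $d'=\lfloor(d-1)/3\rfloor$ and $n_1=n/(\kappa'd')$. Then $\varepsilon_n^{-2}\le n_1\le12\varepsilon_n^{-2}$. Let $H$ be a positive integer chosen below.

There are ordinary items $(i,j,l,y)\in[\kappa']\times[H]\times[d']\times\Omega$ and reference items $(i,j,t)\in[\kappa']\times[H]\times(0,1)$. A reward chooses a history for every *unit* $(i,j,l)$ and sets
$$r(i,j,l,y)=Hi+j+g_{\omega(i,j,l)}(y),\qquad r(i,j,t)=Hi+j+t.$$
Different blocks $(i,j)$ have a fixed order, so a shattered set lies within one block. By Lemma B.2, it contains at most three items per unit and one reference item. The level-set dimension is at most $3d'+1\le d$.

To sample a pair, draw $i$ uniformly. Then independently draw an ordinary item and a reference item with this first index, using uniform indices, $y\sim\mu$ and uniform $t$. This distribution is $\kappa'$-dominated.

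If the two indices $j$ differ, give the noiseless label, which does not depend on any history. Otherwise, the pair belongs to the unit of its ordinary item. Each unit has probability $p=1/(\kappa'd'H^2)$, and all units together have probability $1/H$. Let $n_0=np=n_1/H^2$. We draw all histories independently and uniformly, and bound the average excess risk.

**Part 2: Large margins.** If $b>1/40$, use noiseless labels, $\tau=1$ and $H=\lceil\sqrt{2n_1}\rceil$. Each unit receives no sample with probability at least $1/2$. On this event its root sign is independent of the data, so the expected loss on its region $R_{\rm root}$ is $1/2$. The expected excess risk is at least $c_0/(4H)\ge c\varepsilon_n$, as required.

**Part 3: Labels for small margins.** Suppose $b\le1/40$. Choose the smallest $H$ with $n_0b^2\le1/400$. Either $H=1$ and $n_0=n_1$, or $n_0\ge(40b)^{-2}$. In both cases,
$$n_0\ge1,\qquad\log(en_0)\ge c\log\frac e{\max\{b,\varepsilon_n\}}.\tag{7}$$
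Set $\tau=n_0^{-1/2}$ and $\gamma=\sqrt{\beta/n_0}$. The supports are disjoint, so $\gamma|\Theta_{\rm root}|\le\gamma/\tau\le1/2$. Within a unit, draw $z\in\{\pm1\}$ with mean
$$\operatorname{sign}(g_\omega(y)-t)\,\max\{b,\ \gamma|\Theta_{\rm root}(y,t)|\}.\tag{8}$$
Ties have probability zero. The labels have margin $b$, and the chosen reward is Bayes optimal.

**Part 4: Each sign remains hidden.** Fix a unit and an active node $v$. Condition on all options outside the subtree of $v$, including those of other units, and suppose they reach $v$. Let $P_+$ and $P_-$ be the laws of the full sample given $\xi_v=1$ and $\xi_v=-1$.

Define $\bar P_\pm$ by replacing (8) with $\gamma\Theta_{\rm root}$ in this unit only. By Lemma B.3, the two means differ by at most $b$, and both lie in $[-1/2,1/2]$. For each history, the KL divergence between the two sample laws is at most $4n_0b^2/3$. Pinsker's inequality and convexity give $\operatorname{TV}(P_\pm,\bar P_\pm)\le1/20$.

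Let $P_0$ instead use the mean $\gamma(\Theta_{\rm root}-\Theta_v)$ in this unit. This mean is fixed by the conditioning and vanishes on $\Omega_v\times J_v$. For a given subtree, the likelihood ratio of one observation is thus $1+z\gamma\Theta_v$ in this unit and one elsewhere. By Lemma B.7,
$$1+\chi^2(\bar P_\pm\|P_0)=\mathbb E\big[(1+p\gamma^2\langle\Theta_v,\Theta_v'\rangle)^n\mid\xi_v=\xi_v'=\pm1\big]\le1+\lambda,$$
because $np\gamma^2=\beta$. Using $\operatorname{TV}\le\sqrt{\chi^2}/2$, we conclude that
$$\operatorname{TV}(P_+,P_-)\le1/10+\sqrt{1/10}<1/2.$$

**Part 5: Sum over nodes and units.** The conditional excess loss is nonnegative at every pair. On $R_v$, for a reached active node $v$, it is at least
$$\frac{\gamma a_v}{2m_v}(1-\xi_v\hat s).$$
Under the conditioning of Part 4, $\mathbb E[\xi_v\hat s]\le\operatorname{TV}(P_+,P_-)\le1/2$ at each fixed pair. The regions of the reached nodes are disjoint and have measure at least $c_0m_v^2$. Lemma B.4 therefore gives
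$$\mathbb E\,\mathcal E(\hat s)\ge\frac{c_0\gamma}{4H}\,\mathbb E\sum_va_vm_v\ge\frac{c\log(en_0)}{H\sqrt{n_0}}=\frac{c\log(en_0)}{\sqrt{n_1}}.$$
By (7) and $n_1\le12\varepsilon_n^{-2}$, this is the claimed bound on average over the histories. Some choice of histories therefore attains it. ∎
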